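\documentclass[final]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sF}{{\mathcal F}}
\newcommand{\sX}{{\mathcal X}}
\newcommand{\sU}{{\mathcal U}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Distance-Penalized Active Learning of \\ Arbitrary Classes Using Timetable Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of labels needed to actively learn a class of binary functions is governed by its star number $s$. We find the corresponding law for the distance traveled when each label must be collected by a mobile sensor in $[0,1]^d$, $d \geq 2$. For every class, the minimax distance is given by a geometric analogue of $s$, which we call the \textit{star tour}, up to a factor $O(\log^2 2s)$. When features place no restriction on locations, the minimax distance has order exactly $s^{1-1/d}$. In particular, a class of finite star number can be learned to any accuracy within a fixed expected distance. These bounds are attained by a randomized algorithm, \textit{timetable search}, whose number of samples is minimax up to logarithmic factors. The distance bounds persist under unknown and nonuniform measurement noise. Randomization is necessary: even for a single threshold on $n$ sites, a deterministic algorithm can be forced to travel a distance of order $(\log n)^{1-1/d}$.
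\end{abstract}

\section{Introduction}
\label{sec:introduction}

The sample complexity of active learning is well understood. In the noiseless case, one combinatorial parameter of the function class, its star number, decides whether adaptive sampling gives exponential savings \cite{hanneke2015minimax}. When samples are collected by a vehicle, however, most of the time may be spent moving between them. It is then important to know how far a learner must travel, and which property of the class determines that distance.

Consider the problem of Lipor, Wong, Scavia, Kerkez, and Balzano \cite{lipor2017distance}, in which a boat maps a region of low oxygen in Lake Erie. They cut the lake into strips, each containing one change point, and analyze the samples and distance used by quantile search on a strip. This reduction needs the region to be a boundary fragment. Yet the region in their simulations is defined by thresholding the depth of the lake, and a set of that kind can have many components and no useful shape. Likewise, in land-cover surveys \cite{liu2009spatially,demir2014definition} labels depend on spectral features while costs depend on position. In both cases the next informative site may be anywhere on the map, so one might expect each gain in accuracy to cost another crossing.

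In this paper, we show that this is not so, and we characterize the required distance for every function class. Our contributions are as follows. We introduce the star tour $\tau$ of a class and prove that the minimax distance lies between $\tau/4$ and $O(\tau\log^2 2s)$. When features and locations are unrelated, we prove that it is $\Theta(s^{1-1/d})$, with no logarithmic gap. This is the order of a worst-case tour through $s$ points that are known in advance \cite{few1955shortest}. The upper bounds come from a new algorithm, \textit{timetable search}, and we show that no deterministic algorithm can match them. Finally, we carry the distance bounds over to noisy measurements. The algorithm thus provides three things left open in \cite{lipor2017distance}: classes beyond boundary fragments, a bound on the expected distance under noise, and adaptation to an unknown noise level.

\section{Problem Formulation \& Related Work}
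\label{sec:problem}

Let $\sX$ be a set of \textit{sites}. A site $x$ has a location $z(x) \in [0,1]^d$, where $d \geq 2$, and may have other known features. Several sites may share a location. Let $\sF \subseteq \{0,1\}^{\sX}$ be a known class with at least two members, and let $f \in \sF$ be unknown. The learner is given a \textit{pool} $P \subseteq \sX$ of $n$ sites and must report $f(x)$ for every $x \in P$. It starts at the origin and adaptively samples sites $X_1,\dots,X_N \in P$, observing $Y_i = f(X_i)$. Noise is added in Section~\ref{sec:noisy}. The distance traveled is
\begin{equation*}
    D = \sum_{i=1}^{N} \|z(X_i) - z(X_{i-1})\|, \qquad z(X_0) = 0.
\end{equation*}
The learner may use randomness, which is independent of $f$.

Following \cite{hanneke2015minimax}, a finite set $S \subseteq \sX$ is a \textit{star} if there is a \textit{center} $f_0 \in \sF$ and, for each $x \in S$, a function $f_x \in \sF$ that differs from $f_0$ at $x$ and agrees with $f_0$ on $S \setminus \{x\}$. The \textit{star number} of a set of sites is the supremum of the sizes of the stars it contains. Let $\operatorname{len}(S)$ be the length of the shortest path from the origin through the locations of $S$. We define the \textit{star tour} of a set of sites as the supremum of $\operatorname{len}(S)$ over the stars it contains.

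Write $s_n$ and $\tau_n$ for these two suprema taken over all stars in $\sX$ with at most $n$ sites. The minimax distance is
\begin{equation*}
    D_n^* = \sup_{|P| \leq n} \; \inf_{\text{algorithms}} \; \sup_{f \in \sF} \; \bE[D],
\end{equation*}
where the infimum is over algorithms that, for every $f$, label all of $P$ correctly with probability at least $3/4$.

We say that $Q \subseteq P$ \textit{determines} $x$ if every member of $\sF$ that agrees with $f$ on $Q$ also agrees with $f$ at $x$. The learner can check this from the labels of $Q$. Throughout, $H_n = 1 + 1/2 + \dots + 1/n$, and $C, c$ are positive constants that depend only on $d$ and may change between occurrences.

\subsection{Related Work}

Most guarantees for search with travel concern one threshold on a line. These include early work on dichotomous search \cite{hassin1992asymptotic}, quantile search \cite{lipor2017distance}, and the optimal finite-horizon policy of \cite{kearns2023finite}. For a threshold with arbitrary movement costs, an optimal policy can be computed by dynamic programming \cite{navarro2000binary}. For a general finite class with a prior, \cite{gupta2017approximation} computes a policy within a polylogarithmic factor of the best one. These last two results do not say how large the optimal distance is. The methods of \cite{liu2009spatially,demir2014definition} handle general classifiers but are heuristic.

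The closest general theory is that of Hanneke and Yang \cite{hanneke2015minimax}, who count only labels. A bound on distance can be extracted from the halving algorithm of \cite{hegedus1995generalized}, or its cost-sensitive form \cite{hanneke2006cost}, by making one trip per halving. This gives $O(\tau \log |\sF_P|)$, where $\tau$ is the star tour and $\sF_P$ is the set of possible labelings of $P$. That factor grows with $n$ even for thresholds, and it can be a power of $n$ for boundary fragments. We replace it with $O(\log^2 2s)$.

Our algorithm uses the rule of Cohn, Atlas, and Ladner \cite{cohn1994improving}, which scans the sites in some order and samples those not yet determined. What is new is the order. Orders that mix randomness with spatial locality were introduced for geometric algorithms in \cite{amenta2003incremental}. Exponential perturbations \cite{kalai2005efficient} and tree-structured switching rules \cite{koren2017metric} limit movement in online learning. Our proof builds on backwards analysis \cite{seidel1993backwards,gartner2001simple} and on the principle that Poisson arrivals see time averages \cite{wolff1982poisson}. The removal of noise by repeated sampling follows \cite{kaariainen2006active}.

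\section{Timetable Search}
\label{sec:TS}

The idea behind the algorithm is as follows. Scanning the sites in a uniformly random order uses few samples, but consecutive samples are far apart. Scanning one region at a time keeps each move short, but it wastes effort on sites whose labels a later region would have revealed. A compromise must be made at every spatial scale, and a constant factor lost at each scale would compound. We construct a random order in which each scale has its own switching rate and the contributions of the scales add.

\subsection{Noiseless Timetable Search}
\label{sec:noiseless}

Fix nested partitions of $P$ into \textit{cells} at levels $0,1,\dots,K$. Level $0$ is $P$ itself, each cell at level $K-1$ occupies a single location, and the cells at level $K$ are single sites. Cells at different levels are regarded as distinct even if they are equal as sets. Let $A_k(x)$ be the level-$k$ cell containing $x$. Let $\Delta_k$ bound the diameter of the locations in any level-$k$ cell, with the origin included when $k=0$.

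Give each cell $A$ at level $k \geq 1$ a \textit{timetable} $\Pi_A$, which is an independent Poisson process on $\bR$ of rate $\lambda_k$. Think of its points as departures of a shuttle that carries everyone waiting at $A$ instantly to the parent of $A$. Each site begins in its own level-$K$ cell at time $0$ and always takes the next shuttle. Thus $x$ leaves level $k$ at time
\begin{equation}
    \label{eq:times}
    t_k(x) = \min\{ t \in \Pi_{A_k(x)} : t > t_{k+1}(x) \},
\end{equation}
where $t_{K+1}(x) = 0$. These times are simulated before the sensor moves. The sensor then scans the sites in reverse order of arrival at level $0$, as in Algorithm~\ref{alg:TS}. The output is always correct.

\begin{algorithm}[t]
    \caption{Timetable Search}
    \label{alg:TS}
    \begin{algorithmic}[1]
        \STATE \textbf{Input:} pool $P$, class $\sF$, cells, rates $\lambda_1,\dots,\lambda_K$
        \STATE \textbf{Initialize:} draw the timetables, compute \eqref{eq:times}, $Q \gets \emptyset$
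        \FOR{$x \in P$ in decreasing lexicographic order of $(t_1(x),\dots,t_K(x))$}
        \IF{$Q$ does not determine $x$}
        \STATE travel to $z(x)$, observe $f(x)$, $Q \gets Q \cup \{x\}$
        \ENDIF
        \ENDFOR
        \STATE output the labels determined by $Q$
    \end{algorithmic}
\end{algorithm}

Almost surely no two timetables share a point, and we assume this from now on. The order then has no ties. The sites carried by one departure at level $k$ are exactly those with a given value of $(t_1,\dots,t_k)$, so they are consecutive in the order. Skipped sites add no information, so a site is sampled exactly when the set of \textit{all} earlier sites fails to determine it.

\subsubsection{Counting the Moves}

Call a cell $A$ \textit{essential} in a set $R \subseteq P$ if some site of $R \cap A$ is not determined by $R \setminus A$.

\begin{lemma}
    \label{lem:star}
    If pairwise disjoint cells $B_1,\dots,B_r$ are essential in $R$, then some star has one site in each of them.
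\end{lemma}
\begin{proof}
    For each $i$, choose $x_i \in R \cap B_i$ and $f_i \in \sF$ such that $f_i$ agrees with $f$ on $R \setminus B_i$ but not at $x_i$. For $j \neq i$ we have $x_j \in R \setminus B_i$. Hence $\{x_1,\dots,x_r\}$ is a star with center $f$.
\end{proof}

Let $R_t = \{x \in P : t_1(x) \geq t\}$, and define
\begin{equation*}
    I_k = \int_0^\infty \bE\big[\#\{\text{level-$k$ cells essential in } R_t\}\big] \, dt.
\end{equation*}
The next lemma is the central step. Its inequalities have constant one at every level, however deep the hierarchy is.

\begin{lemma}
    \label{lem:main}
    Timetable search satisfies
    \begin{equation*}
        \bE[N] \leq \lambda_K I_K, \qquad
        \bE[D] \leq \sum_{k=1}^{K-1} \Delta_{k-1} \lambda_k I_k.
    \end{equation*}
\end{lemma}
\begin{proof}
    Call a departure \textit{active} if it carries a sampled site. Then $N$ is the number of active departures at level $K$. Now consider a move from a sampled site $x$ to the next sampled site $y$, and let $k$ be the first level at which their cells differ. For the first move, take $k=1$. The move has length at most $\Delta_{k-1}$, and length zero if $k=K$. Charge it to the level-$k$ departure that carries $y$. The sites on that departure are consecutive and do not include $x$, so $y$ is the first of them to be sampled. Hence each active departure is charged at most once. It suffices to prove, for each cell $A$ at level $k \geq 1$, that the number $V_A$ of its active departures satisfies
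    \begin{equation}
        \label{eq:active}
        \bE[V_A] \leq \lambda_k \int_0^\infty \bP(A \text{ is essential in } R_t) \, dt.
    \end{equation}

    Let $A_1 \supseteq \dots \supseteq A_k = A$ be the ancestors of $A$ together with $A$ itself. For $x \notin A$, let $j(x)$ be the least $j$ with $x \notin A_j$. For $x \in A$, let $j(x) = k$. Define
    \begin{equation*}
        \Phi(u_1,\dots,u_k) = \{ x \in P : t_{j(x)}(x) \geq u_{j(x)} \}.
    \end{equation*}
    By \eqref{eq:times}, the random map $\Phi$ does not involve the timetables of $A_1,\dots,A_{k-1}$. We express both sides of \eqref{eq:active} through $\Phi$.

    \textit{Left side.} Given $u > 0$, set $u_k = u$. For $j = k-1,\dots,1$, let $u_j$ be the first point of $\Pi_{A_j}$ after $u_{j+1}$. Write $\mathbf{u} = (u_1,\dots,u_k)$.

    Suppose $u \in \Pi_A$ carries a sampled site $y$. Then $t_j(y) = u_j$ for all $j \leq k$, and $y \in \Phi(\mathbf{u}) \cap A$. Take any $x \in \Phi(\mathbf{u}) \setminus A$ and put $j = j(x)$. The times $t_j(x)$ and $u_j$ belong to different timetables, so $t_j(x) > u_j$. At levels $i < j$, the sites $x$ and $y$ use the same timetables, so $t_i(x) \geq u_i$. Thus $x$ precedes $y$ in the scan. Since $y$ is sampled, it is not determined by $\Phi(\mathbf{u}) \setminus A$. Hence $A$ is essential in $\Phi(\mathbf{u})$, and
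    \begin{equation*}
        V_A \leq \sum_{u \in \Pi_A, \, u>0} \ind{A \text{ is essential in } \Phi(\mathbf{u})}.
    \end{equation*}

    The Mecke equation \cite[Thm.~4.1]{last2017lectures} states that a Poisson process $\Pi$ of rate $\lambda$ satisfies
    \begin{equation*}
        \bE \sum_{u \in \Pi} G(u,\Pi) = \lambda \int \bE\, G(u, \Pi \cup \{u\}) \, du
    \end{equation*}
    for every measurable $G \geq 0$. For $x \in A$, the condition $t_k(x) \geq u$ says that $\Pi_A$ has no point in the open interval $(t_{k+1}(x),u)$. Adding $u$ to $\Pi_A$ therefore leaves $\Phi(\mathbf{u})$ unchanged. Applying the Mecke equation conditionally on the other timetables gives
    \begin{equation}
        \label{eq:mecke}
        \bE[V_A] \leq \lambda_k \int_0^\infty \bP(A \text{ is essential in } \Phi(\mathbf{u})) \, du.
    \end{equation}

    \textit{Right side.} Given $t$, set $v_1 = t$. For $j = 1,\dots,k-1$, let $v_{j+1}$ be the last point of $\Pi_{A_j}$ strictly before $v_j$. For $x \in A_j$ with $j<k$, we have $t_j(x) \geq v_j$ if and only if $\Pi_{A_j}$ has no point in $(t_{j+1}(x), v_j)$. This holds if and only if $t_{j+1}(x) \geq v_{j+1}$. Applying this for $j = 1,\dots,j(x)-1$ shows that
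    \begin{equation*}
        R_t = \Phi(v_1,\dots,v_k).
    \end{equation*}

    \textit{Comparison.} For fixed $u$, the gaps $u_j - u_{j+1}$, $j<k$, are independent exponential variables with rates $\lambda_j$, independent of $\Phi$. For fixed $t$, the same is true of the gaps $v_j - v_{j+1}$. Let $\zeta_1,\dots,\zeta_{k-1}$ be such variables, with sum $\zeta$. Let $\Psi(t)$ be the indicator that $A$ is essential in
    \begin{equation*}
        \Phi(t, \; t - \zeta_1, \; t - \zeta_1 - \zeta_2, \; \dots, \; t - \zeta).
    \end{equation*}
    The integral in \eqref{eq:mecke} equals $\bE \int_0^\infty \Psi(u + \zeta) \, du$, and the integral in \eqref{eq:active} equals $\bE \int_0^\infty \Psi(t) \, dt$. Since $\zeta \geq 0$, the first is at most the second.
\end{proof}

A cell $A$ can be essential in $R_t$ only up to the time $M_A = \max_{x \in A} t_1(x)$. This time has a simple form.

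\begin{lemma}
    \label{lem:last}
    There are independent exponential variables $\xi_B$, one of rate $\lambda_j$ for each cell $B$ at each level $j \geq 1$, such that every cell $A$ at level $k \geq 0$ satisfies
    \begin{equation*}
        M_A = W_A + \max_{x \in A} \sum_{j=k+1}^{K} \xi_{A_j(x)}.
    \end{equation*}
    Here $W_A$ is a sum of independent exponential variables of rates $\lambda_1,\dots,\lambda_k$, independent of the $\xi_B$ at levels greater than $k$.
\end{lemma}
\begin{proof}
    For $B$ at level $j$, let $\alpha_B = \max_{x \in B} t_{j+1}(x)$ be the last arrival at $B$. For $j \geq 1$, let $\xi_B$ be the wait from $\alpha_B$ to the next point of $\Pi_B$. Given the timetables at levels greater than $j$, the waits at level $j$ are independent exponentials of rate $\lambda_j$. Hence all the $\xi_B$ are independent. We have $\alpha_B = 0$ at level $K$, and otherwise $\alpha_B$ is the maximum of $\alpha_{B'} + \xi_{B'}$ over the children $B'$ of $B$. So $\alpha_A$ is the maximum in the statement. Finally, $M_A - \alpha_A$ is the total wait of the last site to reach $A$, at $A$ and its ancestors. Their timetables are independent of those at deeper levels.
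\end{proof}

\subsubsection{Samples and Distance Traveled}

We now choose the cells and rates. Suppose $P$ has star number at most $s$ and star tour at most $\tau$, where $s, \tau \geq 1$. Put
\begin{gather*}
    \ell = \min\{\tau, s^{1-1/d}\}, \qquad \Lambda = 1 + \ln \frac{s^{1-1/d}}{\ell}, \\
    a = \frac{\log_2 \ell}{d-1}, \qquad b = \log_2 \frac{s}{\ell}.
\end{gather*}
Then $0 \leq a \leq b$ and $b - a \leq 3\Lambda$. Let $e_k$ be the distance from $k$ to the interval $[a,b]$.

For $k < K$, group the sites according to the partition of $[0,1]^d$ into dyadic cubes of side $2^{-k}$. Take $K \geq 2$ large enough that level $K-1$ separates distinct locations. Given a search parameter $m > 0$, set
\begin{equation}
    \label{eq:rates}
    \lambda_k = 2^{e_k/2} \quad (1 \leq k < K), \qquad \lambda_K = m H_n.
\end{equation}
Switching is thus slowest at the scales where a star can be most costly to visit. The following is our main result.

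\begin{thm}
    \label{thm:main}
    For every $f \in \sF$, timetable search with the rates \eqref{eq:rates} labels $P$ correctly and satisfies
    \begin{align*}
        \bE[N] &\leq s H_n \big(1 + C m \ln 2s\big), \\
        \bE[D] &\leq C \, \ell \, \Lambda \left( \Lambda + \frac{1}{m} \right).
    \end{align*}
\end{thm}
\begin{proof}
    \textit{The number of essential cells.} Fix $0 \leq k < K$ and put
    \begin{equation*}
        w_k = \min\{2^{dk}, \, \ell 2^k, \, s\}.
    \end{equation*}
    A path of length $\tau$ can be cut into at most $2\tau 2^k$ pieces of length at most $2^{-k}$, each meeting at most $3^d$ cubes of side $2^{-k}$. A star also meets at most $\min\{2^{dk}, s\} \leq s^{1-1/d} 2^k$ such cubes. By Lemma~\ref{lem:star}, the number of level-$k$ cells essential in any set is therefore at most
    \begin{equation*}
        r_k = \min\{2^{dk}, \lceil 2 \cdot 3^d w_k \rceil\},
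    \end{equation*}
    and $w_k \leq r_k \leq C w_k$. Since $\ell = 2^{(d-1)a}$ and $s = \ell 2^b \geq 2^{da}$, we have
    \begin{equation}
        \label{eq:wk}
        2^{d \min\{k,a\}} \leq w_k \leq \ell \, 2^{k - e_k}.
    \end{equation}
    Summing geometric series on each side of $[a,b]$ also gives
    \begin{equation}
        \label{eq:sum}
        \sum_{j \geq 1} (1 + e_j) 2^{-e_j/2} \leq C \Lambda.
    \end{equation}

    \textit{The lifetime of one cell.} Let $L$ be the largest $\xi_B$ at level $K$, so that $\bE[L] = H_n/\lambda_K = 1/m$. Let
    \begin{equation*}
        h = \min\{K-1, \max\{k, \lceil b \rceil\}\}.
    \end{equation*}
    By Lemma~\ref{lem:last}, each level-$k$ cell $A$ has $M_A \leq L + Z_A$, where
    \begin{equation*}
        Z_A = W_A + \max_{x \in A} \sum_{j=k+1}^{h} \xi_{A_j(x)} + \sum_{j=h+1}^{K-1} \max_{x \in A} \xi_{A_j(x)}.
    \end{equation*}
    The first two terms and the summands of the third are mutually independent. If $V$ is the maximum of $q$ exponential variables of rate $\lambda \geq 1$, then Jensen's inequality gives
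    \begin{equation*}
        \bE[e^{V/2}] \leq \big(\bE[e^{\lambda V/2}]\big)^{1/\lambda} \leq (2q)^{1/\lambda}.
    \end{equation*}
    Apply this with $q=1$ to the summands of $W_A$. Apply it with $q \leq 2^{d(j-k)}$ and $\lambda_j \geq 2^{(j-h)/2}$ to the last sum. The middle term is a maximum of at most $2^{d(h-k)}$ sums, each with exponential moment at most $2^{h-k}$. We obtain
    \begin{align*}
        \log_2 \bE[e^{Z_A/2}] \leq{}& \sum_{j=1}^{k} \frac{1}{\lambda_j} + (d+1)(h-k) \\
        &+ \sum_{i \geq 1} \frac{1 + d(h-k+i)}{2^{i/2}}.
    \end{align*}
    Now $h - k \leq 1 + (b-a) + e_k$. Together with \eqref{eq:sum}, this gives
    \begin{equation}
        \label{eq:moment}
        \ln \bE[e^{Z_A/2}] \leq C(\Lambda + e_k).
    \end{equation}

    \textit{The longest lifetimes.} Set $M_A = Z_A = 0$ for cubes that contain no site. Let $\Sigma_k$ be the sum of the $r_k$ largest values of $M_A$ among the $2^{dk}$ cubes. Since
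    \begin{equation*}
        \Sigma_k = \int_0^\infty \min\big\{ r_k, \#\{A : M_A \geq t\} \big\} \, dt,
    \end{equation*}
    we have $I_k \leq \bE[\Sigma_k]$ for $k \geq 1$. Let $\bar{Z}$ be the average of the $r_k$ largest values of $Z_A$. By convexity,
    \begin{equation*}
        e^{\bE[\bar{Z}]/2} \leq \frac{1}{r_k} \sum_A \bE[e^{Z_A/2}].
    \end{equation*}
    By \eqref{eq:wk}, $\log_2(2^{dk}/r_k) \leq d \max\{k-a,0\} \leq C(\Lambda + e_k)$. Using \eqref{eq:moment} and $\Sigma_k \leq r_k(L + \bar{Z})$, we conclude that
    \begin{equation}
        \label{eq:top}
        \bE[\Sigma_k] \leq r_k \left( \frac{1}{m} + C(\Lambda + e_k) \right).
    \end{equation}

    \textit{Distance.} Take $\Delta_{k-1} = \sqrt{d} \, 2^{1-k}$ in Lemma~\ref{lem:main}. By \eqref{eq:wk} and \eqref{eq:top},
    \begin{equation*}
        \bE[D] \leq C \ell \sum_{k \geq 1} 2^{-e_k/2} \left( \frac{1}{m} + \Lambda + e_k \right),
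    \end{equation*}
    and \eqref{eq:sum} gives the stated bound.

    \textit{Samples.} For $k=0$ we have $r_0 = 1$, $e_0 = a$, and $\Sigma_0 = M_P$. Since $\Lambda + a \leq C \ln 2s$, \eqref{eq:top} gives $\bE[M_P] \leq 1/m + C \ln 2s$. Lemma~\ref{lem:star} gives $I_K \leq s \, \bE[M_P]$, and Lemma~\ref{lem:main} completes the proof.
\end{proof}

The assumption $\tau \geq 1$ is only a normalization. Sites on which all of $\sF$ agrees can be discarded. Every other site is a star by itself, and so lies within distance $\tau$ of the origin. If $0<\tau<1$, we may therefore rescale by $1/\tau$.

\subsubsection{Sampling Time}

As in quantile search, a larger $m$ trades samples for distance. Two choices are of particular interest. Taking $m = 1/\ln 2s$ gives
\begin{equation}
    \label{eq:choice1}
    \bE[N] \leq C s \ln 2n, \qquad \bE[D] \leq C \tau \ln^2 2s.
\end{equation}
Taking $m = 1$, and noting that $x(1 + \ln(1/x))^2$ is bounded on $(0,1]$, gives
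\begin{equation}
    \label{eq:choice2}
    \bE[N] \leq C s \ln 2s \, \ln 2n, \qquad \bE[D] \leq C s^{1-1/d}.
\end{equation}
Consider the total time $T = \gamma N + \eta D$ of \cite{lipor2017distance}, where $\gamma$ is the time per sample and $\eta$ is the time per unit distance. For a fixed class of finite star number, either choice gives $\bE[T] = O(\gamma \log 2n + \eta)$. A finer survey costs more samples, while the bound on travel stays the same.

\subsection{Lower Bounds}
\label{sec:lower}

\subsubsection{The Minimax Distance}

We next show that the star tour is unavoidable.

\begin{thm}
    \label{thm:minimax}
    For every class $\sF$ and every $n$,
    \begin{equation*}
        \frac{\tau_n}{4} \leq D_n^* \leq C \, \tau_n \ln^2 (2 s_n).
    \end{equation*}
    Suppose further that $\sX = \sU \times [0,1]^d$, where the second coordinate is the location and the functions in $\sF$ depend only on the feature in $\sU$. Let $s \leq \infty$ be the star number of $\sX$. Then
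    \begin{equation*}
        \tfrac{1}{8} \min\{s,n\}^{1-1/d} \leq D_n^* \leq C \min\{s,n\}^{1-1/d}.
    \end{equation*}
\end{thm}
\begin{proof}
    The upper bounds are \eqref{eq:choice1} and \eqref{eq:choice2}. For the lower bounds, let the pool be a star $S$ and let $f$ be its center. Fix $x \in S$. A run that does not sample $x$ and is correct for $f$ is incorrect for $f_x$. Such runs have probability at most $1/4$, and so do the runs that are incorrect for $f$. Hence $x$ is sampled with probability at least $1/2$.

    For $r>0$, form a graph on the origin and the locations of $S$ by joining points at distance at most $r$. Let $q(r)$ be its number of components. Each component that does not contain the origin is entered with probability at least $1/2$, and only by a move longer than $r$. Therefore
    \begin{align*}
        \bE[D] &= \int_0^\infty \bE\big[\#\{\text{moves longer than } r\}\big] \, dr \\
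        &\geq \frac{1}{2} \int_0^\infty (q(r) - 1) \, dr.
    \end{align*}
    The last integral is the length of a minimum spanning tree of these points. Walking around that tree shows that its length is at least $\operatorname{len}(S)/2$. This proves $D_n^* \geq \tau_n/4$.

    In the second case, take a star of size $k = \min\{s,n\}$ and let $q = \lceil k^{1/d} \rceil$. Move its sites to distinct points of the grid $\{1/q, 2/q, \dots, 1\}^d$. It remains a star, and now $\operatorname{len}(S) \geq k/q \geq k^{1-1/d}/2$.
\end{proof}

The same argument shows that $s_n/2$ samples are needed in expectation. The sample bounds in \eqref{eq:choice1} and \eqref{eq:choice2} are thus minimax up to logarithmic factors.

Theorem~\ref{thm:minimax} also applies to the usual statistical formulation. There the learner may draw unlabeled sites freely from an arbitrary distribution on $\sX$ and sample any of them. With probability at least $3/4$, it must return a classifier that differs from $f$ on a set of probability at most $\varepsilon$.

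\begin{cor}
    \label{cor:pac}
    In the second setting of Theorem~\ref{thm:minimax}, let $\sF$ have VC dimension $v < \infty$ and let $\varepsilon \leq 1/2$. The minimax expected distance needed to reach error $\varepsilon$ lies between
    \begin{equation*}
        c \min\{s, 1/\varepsilon\}^{1-1/d} \quad \text{and} \quad C \min\{s, v/\varepsilon\}^{1-1/d}.
    \end{equation*}
\end{cor}
\begin{proof}
    Under the usual measurability conventions, $O(v/\varepsilon)$ independent labeled examples suffice for error $\varepsilon$ with probability $3/4$ \cite{hanneke2016optimal}. Draw a pool of that size and label it using \eqref{eq:choice2}. Conversely, take the uniform distribution on a star of size $\min\{s, \lceil 1/\varepsilon \rceil - 1\}$, placed on a grid as above. Each site has mass greater than $\varepsilon$, so all of them must be labeled correctly, and the proof of Theorem~\ref{thm:minimax} applies.
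\end{proof}

In this setting, the distance stays bounded as $\varepsilon \to 0$ if and only if $s < \infty$. By \cite{hanneke2015minimax}, this is also the condition under which $O(\log(1/\varepsilon))$ labels suffice.

\subsubsection{Deterministic Algorithms}

Binary search, quantile search, and the halving algorithm are deterministic. No such algorithm has bounded worst-case distance, even for thresholds, whose star number is two.

\begin{thm}
    \label{thm:det}
    Let $\sX = \bR \times [0,1]^d$, and let $\sF$ consist of the functions $(u,z) \mapsto \ind{u < \theta}$. For every $n$ there is a pool of at most $n$ sites on which each correct deterministic algorithm travels at least $c (\ln n)^{1-1/d} - C$ for some $\theta$.
\end{thm}
\begin{proof}
    Fix an integer $q \geq 1$. Call a sequence $\sigma$ of distinct points of $\{1/q,\dots,1\}^d$ \textit{short} if the path from the origin through $\sigma$, in order, has length at most $q^{d-1}$. Every short sequence can be obtained by marking some points of a lattice walk with $J = \lceil \sqrt{d} \, q^d \rceil$ steps of size $1/q$. So there are at most $(4d)^J$ of them.

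    Define a word $W(\sigma)$ recursively as the concatenation of the words
    \begin{equation*}
        z \; W(\sigma z) \; z
    \end{equation*}
    over all grid points $z$ for which $\sigma z$ is short. The pool has one site for each letter of $W(\emptyset)$. Its feature $u$ is the position of the letter, and its location is the letter itself. There are at most $2(4d)^J$ sites, and each $W(\sigma)$ is a block of consecutive sites.

    Fix an algorithm and start with $\sigma = \emptyset$. While $W(\sigma)$ is nonempty, consider the thresholds that fall inside this block or at one of its two ends. They agree outside the block but not on it. The algorithm therefore behaves identically on all of them until it first samples in the block, which it must do. Let $z$ be the location of that sample. Then $z$ is the last entry of a short sequence extending $\sigma$, so $\sigma z$ is short by the triangle inequality. Replace $\sigma$ by $\sigma z$ and repeat.

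    Place $\theta$ at the final, empty block. The blocks are nested, so the algorithm visits the points of the final $\sigma$ in order. This $\sigma$ has no short extension. Either it contains all $q^d$ grid points and has length at least $q^{d-1}$, or its length exceeds $q^{d-1} - \sqrt{d}$. Take the largest $q$ with $2(4d)^J \leq n$. If there is none, the claim holds by the choice of $C$.
\end{proof}

\subsection{Noisy Timetable Search}
\label{sec:noisy}

Now suppose each measurement at $x$ is flipped independently with probability $p(x) \leq p < 1/2$, and that a site may be measured repeatedly. Neither $p(\cdot)$ nor $p$ is known. The noise model of \cite{lipor2017distance} is the case of a known constant $p(x)$. Let $\bar{N} \geq 1$ and $\bar{D}$ be the noiseless bounds in \eqref{eq:choice1} or \eqref{eq:choice2}. Fix $\delta \in (0,1)$ and put $\alpha = \delta/(16 \bar{N})$.

To \textit{test} a site, measure it until the difference $S_i$ between the numbers of ones and zeros in the first $i$ measurements satisfies
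\begin{equation}
    \label{eq:test}
    |S_i| \geq \sqrt{2 i \ln\big(i(i+1)/\alpha\big)},
\end{equation}
and record the majority label. An \textit{attempt} runs Algorithm~\ref{alg:TS} with fresh timetables and with a test in place of each observation. Only undetermined sites are tested, so the recorded labels always agree with some member of $\sF$. If the next test would bring the attempt above $4\bar{N}$ tests or distance $4\bar{D}$, the sensor returns to the origin and begins a new attempt.

\begin{thm}
    \label{thm:noise}
    Let $\beta = 1 - 2p$. This procedure labels $P$ correctly with probability at least $1-\delta$, and
    \begin{equation*}
        \bE[D] \leq 32 \bar{D}, \qquad
        \bE[N] \leq C \, \frac{\bar{N}}{\beta^2} \ln \frac{2\bar{N}}{\beta\delta}.
    \end{equation*}
\end{thm}
\begin{proof}
    By Hoeffding's inequality, a test stops at step $i$ with the wrong label with probability at most $\alpha/(i(i+1))$. It therefore errs with probability at most $\alpha$. For $i \geq C\beta^{-2}\ln(2/(\alpha\beta))$, the right side of \eqref{eq:test} is at most $\beta i/2$, and the test continues past step $i$ with probability at most $e^{-\beta^2 i/8}$. Its expected length is thus at most $C\beta^{-2}\ln(2/(\alpha\beta))$.

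    An attempt contains a wrong test with probability at most $4\bar{N}\alpha = \delta/4$. If it contains none, it follows the noiseless run with the same timetables. By Markov's inequality, that run meets both budgets with probability at least $1/2$. So each attempt finishes with probability at least $1/4$, and the expected number of attempts is at most four. Each attempt makes at most $4\bar{N}$ tests and travels at most $8\bar{D}$, including the return. Wald's identity gives the two bounds, and it bounds the expected number of attempts with a wrong test by $\delta$.
\end{proof}

The distance bound depends on neither the noise level nor the confidence $\delta$.

\subsection{Algorithmic Extensions}
\label{sec:extensions}

\subsubsection{Other Terrains}

Shorelines and roads make travel distances non-Euclidean. Lemmas~\ref{lem:star}--\ref{lem:last} hold in any metric, and they give the following bound with explicit constants. Here the scanning order does not depend on $\sF$ at all.

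\begin{thm}
    \label{thm:metric}
    Let the locations lie in any metric space, and let $P$ have star number at most $s$. Let $K \geq 2$, and suppose that for $1 \leq k<K$ there are at most $n_k$ cells at level $k$ and $\Delta_{k-1}>0$. Put
    \begin{equation*}
        g = \sum_{k=1}^{K-1} \sqrt{\Delta_{k-1} H_{n_k}}.
    \end{equation*}
    With rates $\lambda_k = \sqrt{H_{n_k}/\Delta_{k-1}}$ for $k<K$ and $\lambda_K = m H_n/g$, timetable search satisfies
    \begin{equation*}
        \bE[N] \leq (1+m) \, s H_n, \qquad \bE[D] \leq \left(1 + \frac{1}{m}\right) s g^2.
    \end{equation*}
\end{thm}
\begin{proof}
    In Lemma~\ref{lem:last}, bound each wait by the largest wait at its level. This gives
    \begin{equation*}
        \bE[M_P] \leq \sum_{k=1}^{K-1} \frac{H_{n_k}}{\lambda_k} + \frac{H_n}{\lambda_K} = \left(1 + \frac{1}{m}\right) g.
    \end{equation*}
    By Lemma~\ref{lem:star}, $I_k \leq s \, \bE[M_P]$ for every $k$. Now apply Lemma~\ref{lem:main}, noting that $\sum_{k=1}^{K-1} \Delta_{k-1}\lambda_k = g$.
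\end{proof}

Suppose every set in the terrain can be split into $J \geq 2$ sets of at most half its diameter. Then we may take $n_k = J^k$ and $\Delta_k = 2^{-k}\Delta_0$, so that $g^2 = O(\Delta_0 \ln J)$. The distance bound is again independent of $n$.

\subsubsection{Nearby Targets}

The origin may be close to all the sites that matter. Let $D_f$ be the least value of $\operatorname{len}(Q)$ over sets $Q \subseteq P$ that determine all of $P$. This is the distance traveled by a sensor that already knows $f$ and only has to verify it.

First sample the sites located at the origin. Then run timetable search on the sites within distance $r_0, 2r_0, 4r_0, \dots$ of the origin, where $r_0$ is the smallest positive distance to a site. Return to the origin after each stage, and stop once $P$ is determined. If $D_f = 0$, the sensor never moves. Otherwise $D_f \geq r_0$, and the search stops no later than the first radius that is at least $D_f$, which is less than $2D_f$. By \eqref{eq:choice2} and rescaling, a stage of radius $r$ costs at most $C r s^{1-1/d}$ in expectation. Summing over stages gives, for every pool and every $f$,
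\begin{equation}
    \label{eq:competitive}
    \bE[D] \leq C s^{1-1/d} D_f.
\end{equation}
The price is that the sample bound is paid once per stage, in addition to the samples at the origin.

\section{Examples}
\label{sec:examples}

We evaluate the bounds for three planar problems. In each, the $n$ sites may be placed arbitrarily in the unit square.

\subsection{Thresholds of a Known Field}

Suppose a site is hypoxic when its known depth exceeds an unknown value, as in the simulated lake of \cite{lipor2017distance}. A star contains at most one site on each side of the threshold, so $s \leq 2$. Timetable search labels every site with $O(\log n)$ samples and $O(1)$ distance in expectation, with no assumption on the bathymetry. By Theorem~\ref{thm:det}, a deterministic method can be forced to travel a distance of order $\sqrt{\log n}$. By \eqref{eq:competitive}, the staged version is within a constant factor of a sensor that knows the threshold. If the lake has $k$ basins, each with its own threshold, then $s \leq 2k$ and the expected distance is $O(\sqrt{k})$.

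\subsection{Boundary Fragments}

Let $\sF$ consist of the functions $(u,v) \mapsto \ind{v < g(u)}$ with $g$ Lipschitz of constant $L$. The star number of a pool can be as large as $n$, but the star tour is bounded. To see this, take two sites $(u,v)$ and $(u',v')$ of a star that have the same label under its center. Each can be flipped without the other, which forces $|v - v'| < L|u - u'|$. A star therefore lies on two $L$-Lipschitz graphs, and
\begin{equation*}
    \tau \leq 2\sqrt{1+L^2} + 2\sqrt{2}.
\end{equation*}
By \eqref{eq:choice1}, the expected distance is $O((1+L)\log^2 n)$. For comparison, on a square grid with $L=1$, both the halving bound and a tour of all sites have order $\sqrt{n}$.

\subsection{Halfplanes}

For halfplanes, each site of a star can be separated by a line from the other sites with the same label. A star thus lies on two convex polygons, each of perimeter at most four. Hence $\tau \leq 8 + 2\sqrt{2}$, and the expected distance is $O(\log^2 n)$, although this class has infinite star number.

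\section{Conclusions \& Future Work}
\label{sec:conclusion}

The star tour plays the same role for distance that the star number plays for samples. It determines the minimax distance of every class up to a factor $O(\log^2 2s)$, and up to a constant when features and locations are unrelated. Timetable search attains these bounds with a nearly minimax number of samples, and measurement noise changes its distance bound only by a constant factor.

Some questions remain. We do not know whether the factor $\log^2 2s$ in Theorem~\ref{thm:minimax} can be reduced, or whether the factor $\ln 2s$ in the sample bound of \eqref{eq:choice2} is needed. The constants in Theorem~\ref{thm:main} were not optimized, and the algorithm has not been tested numerically or in the field. Finally, Theorem~\ref{thm:noise} relies on independent repeated measurements of a fixed function in $\sF$. Persistent errors, misspecified classes, and regions that move during the survey all require further study.

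\end{document}
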